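# Higher Eigenvectors via Interacting Random Walks: Generic Instability under Killing and Relocation, and Convergence with One More Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doshi and Eun recover the Fiedler vector of a graph from two groups of random walkers that kill and relocate each other, and they suggest that higher eigenvectors may be within reach of similar methods. We show that their mechanism faces a barrier at the third eigenvector. Consider $m$ groups of fixed sizes, all following the same walk, with any nonnegative matrix of killing rates, on $N\ge 2(m+1)^2$ nodes. Suppose that the edge weights avoid a proper algebraic set, which depends on the rates. Then every fixed point of the fluid limit at which the $k$-th Laplacian eigenvector, $k\ge3$, is a linear combination of the densities is unstable: its Jacobian has the eigenvalue $\lambda_k-\lambda_2>0$. The reason is that such a fixed point must contain an autonomous copy of the original two-group system. We then remove the barrier with one extra rule, under which a meeting can relocate walkers that took no part in it. On every connected graph whose eigenvalues $\lambda_2,\dots,\lambda_k$ are simple, and for rates above explicit bounds, the fluid limit of $2(k-1)$ groups converges to all the corresponding eigenvectors from almost every initial state.

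## 1 Introduction

The low eigenvectors of a graph Laplacian are the basic input of spectral clustering and spectral embedding. A split into two parts needs only the second one, the Fiedler vector, while finer partitions use the ones after it. These can be computed by deflation [9, 13], or by orthogonal iteration when all nodes exchange messages [10].

Doshi and Eun [5] compute the Fiedler vector with random walks. Two equal groups walk on the graph, walkers of opposite groups kill each other when they meet, and a killed walker restarts at a random member of its own group. In the fluid limit, the difference of the two densities aligns with the Fiedler vector. No limit of large killing rate is needed, because the nonlinear local terms cancel in the difference. They raise the possibility of obtaining higher eigenvectors by techniques of this kind.

Earlier work suggests adding more groups. Burdzy, Hołyst, Ingerman and March [3] observed in simulations that $m$ competing types, whose sizes are allowed to adjust, settle on the $m$-th Dirichlet eigenfunction of a long rectangle. Burdzy and Quastel [4] proved a hydrodynamic limit for two equal annihilating populations using the same cancellation, and noted that their proof has no obvious extension to more types. The closest obstruction we know concerns segregated partitions: a generic nodal partition minimizes a natural energy only if the eigenvector attains Courant's bound [1, 7]. That result is about one energy. It does not address what further groups with freely chosen rates can do.

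In this paper we allow any number of groups, unequal sizes, asymmetric rates and killing within a group. We show that, for generic weights on sufficiently many nodes, the two-group cancellation is the only way an eigenvector can appear at a fixed point. The groups that carry the eigenvector cannot be influenced by any group with a nonuniform density outside their own ranks, so the Fiedler component grows unchecked (Theorem 4.1). Hence a rate matrix that holds a higher eigenvector at a stable fixed point, on a set of weights of positive measure, needs more than $\sqrt{N/2}-1$ groups. In contrast, one additional relocation rule gives the eigenvectors $v_2,\dots,v_k$ with $2(k-1)$ groups, whenever their eigenvalues are simple (Theorem 6.1). The lower bound concerns exact recovery at fixed points. It does not exclude approximate recovery or oscillating schemes.

Section 2 collects notation and two lemmas, and Section 3 defines the process and its limit. Section 4 proves the lower bound. Section 5 extends it to nonlinear estimators and to a family of unweighted graphs, and shows that exceptional graphs exist. Section 6 gives the construction, and Section 7 concludes.

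## 2 Preliminaries

### 2.1 Basic notations

Vectors lie in $\mathbb R^N$ and are multiplied and compared entrywise. A scalar added to a vector stands for that multiple of the all-ones vector $\mathbf 1$. We write
$$\langle u\rangle=\frac1N\sum_i u_i,\qquad \Delta=\{x\ge0:\langle x\rangle=1\}.$$
A fixed point of an ODE is *linearly unstable* if its Jacobian has an eigenvalue with positive real part. It is *exponentially stable* if all eigenvalues have negative real part. Appendix B states the standard results we use.

### 2.2 Graph Laplacians

A graph is given by symmetric weights $w_{ij}\ge0$ and is always connected. Its Laplacian is $(Lu)_i=\sum_j w_{ij}(u_i-u_j)$. The eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, with orthogonal eigenvectors $v_k$ normalized by $\langle v_k^2\rangle=1$. The following is the classical ground state representation.

**Lemma 2.1.** *Let $\psi>0$ satisfy $L\psi=R\psi$ for a vector $R$. Then $\langle u(Lu-Ru)\rangle\ge0$ for all $u$, with equality only if $u$ is a multiple of $\psi$.*

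*Proof.* Expanding shows that the expression equals $N^{-1}\sum_{i<j}w_{ij}\psi_i\psi_j(u_i/\psi_i-u_j/\psi_j)^2$. ∎

### 2.3 Generic weights

Let $\mathcal S$ be the space of symmetric matrices with zero row sums. Its coordinates are the $N(N-1)/2$ weights. Call a subset of $\mathcal S$ *thin* if some nonzero polynomial vanishes on it. Thin sets are null and nowhere dense, and finite unions of them are thin. The matrices with a repeated eigenvalue form a thin set, since the discriminant is nonzero for a path.

**Lemma 2.2.** *Let $\mathcal T$ be a semialgebraic set, and let $Y,F:\mathcal T\to\mathbb R^{N\times d}$ be semialgebraic maps such that $[\mathbf 1,Y(\tau)]$ always has rank $d+1$. If*
$$\dim\mathcal T<dN-d(d+1)/2,$$
*then $\{L\in\mathcal S: LY(\tau)=F(\tau)\text{ for some }\tau\}$ is thin.*

*Proof.* For fixed $\tau$, two solutions differ by a symmetric matrix that vanishes on a given $(d+1)$-dimensional space. The solutions therefore have dimension at most
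$$\tfrac12(N-1-d)(N-d)=\dim\mathcal S-dN+\tfrac12d(d+1).$$
By (B1), their union over $\tau$ has dimension less than $\dim\mathcal S$. ∎

## 3 A multi-group process and its deterministic limit

### 3.1 The interacting stochastic process

A *scheme* is a nonnegative $m\times m$ matrix $K$. Group $a\in\{1,\dots,m\}$ has $n_a$ walkers, each moving with kernel $-L$. Every walker of group $b$ kills every walker of group $a$ at its node at rate $NK_{ab}/n_b$. The victim moves to the position of a uniformly chosen walker of its own group.

The *density* $x^a\in\Delta$ is $N/n_a$ times the occupation vector of group $a$. The process of [5] has $m=2$, zero diagonal and $K_{12}=K_{21}=\kappa$. The rate parameter of [5] equals $N\kappa$ in this normalization.

### 3.2 The deterministic system

Let the group sizes grow in fixed proportions. By (B2), the densities converge on bounded time intervals to the solution of
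$$\dot x^a=-Lx^a+R_ax^a,\qquad R_a=\langle x^aV_a\rangle-V_a,\qquad V_a=\sum_bK_{ab}x^b. \tag{1}$$
We regard (1) as a system on $\Delta^m$. At a fixed point,
$$Lx^a=R_ax^a. \tag{2}$$
Each $x^a$ is then strictly positive, because a zero entry would spread to all its neighbors. We attach to the fixed point the space
$$U=\operatorname{span}(\mathbf 1,x^1,\dots,x^m).$$
It contains every $R_a$. It also contains the value of every linear estimator, even one whose coefficients depend on the graph.

## 4 Analysis of the fixed points and instability of higher eigenvectors

**Theorem 4.1.** *Let $N\ge2(m+1)^2$.*

*(i) For every scheme $K$ there is a thin set $\mathcal B_K$ with the following property. If $L\notin\mathcal B_K$ and a fixed point of (1) has $v_k\in U$ for some $k\ge3$, then its Jacobian has the eigenvalue $\lambda_k-\lambda_2>0$.*

*(ii) There is a thin set $\mathcal B$, depending only on $m$ and $N$, outside which the same conclusion holds for all schemes at once, provided $v_k\in\operatorname{span}(\mathbf 1,x^a,x^b)$ for some two groups $a,b$.*

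*In both cases, the initial states whose trajectories converge to such a fixed point form a null set.*

Part (ii) covers the estimator $x^1-x^2$ of [5]. For that estimator, helper groups fail even when every rate is tuned to the graph.

The proof occupies the rest of this section. We first show that quadratic identities among the densities can be treated as identities of polynomials. We then isolate an autonomous subsystem that carries the eigenvector. Finally we show that this subsystem has only two nonuniform densities.

### 4.1 Quadratic relations at a fixed point

Call $U$ *free* if, for one basis $u_0,\dots,u_d$ and hence for all, the vectors $u_ju_l$ with $j\le l$ are linearly independent. In that case we regard the basis vectors as indeterminates and the elements of $U$ as linear forms. Any relation in $\mathbb R^N$ between products of two elements of $U$ is then an identity of quadratic forms. Subspaces of a free space are free.

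**Proposition 4.2.** *Let $N\ge2(m+1)^2$. For $L$ outside a thin set, $U$ is free at every fixed point of every scheme with $m$ groups.*

*Proof.* Choose $d\le m$ densities that form a basis of $U$ together with $\mathbf 1$, and let them be the columns of $Y$. The case $d=0$ is trivial. By (2), $LY$ is determined by $Y$ and by the $d(d+1)$ coordinates of the corresponding $R_a$ in this basis.

If $U$ is not free, all $N$ rows of $Y$ lie in the zero set of a nonzero polynomial of degree at most two on $\mathbb R^d$. That polynomial has $(d+1)(d+2)/2$ coefficients. So the data range over a semialgebraic set of dimension at most
$$N(d-1)+d(d+1)+\tfrac12(d+1)(d+2).$$
This is less than $dN-d(d+1)/2$, because $N>(d+1)(2d+1)$. Apply Lemma 2.2 for each $d$. ∎

### 4.2 The groups that carry an eigenvector

Call a nonnegative square matrix $M$ *admissible* if its rows are distinct and $M_{ab}>0$ is the adjacency relation of a connected, undirected, bipartite graph. In particular its diagonal is zero.

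**Proposition 4.3.** *Consider a fixed point with $U$ free, and let $z\in U$ be an eigenvector for a simple eigenvalue $\lambda>0$. Let $C$ be a set of groups of smallest size such that*
$$z\in U_C:=\operatorname{span}(\mathbf 1,\ x^a:a\in C).$$
*Put $I_0=\{e:x^e=\mathbf 1\}$ and $I_a=\{e:x^e=x^a\}$ for $a\in C$, and let $I$ be the union of these sets. Then $z=\sum_{a\in C}c_ax^a$ with all $c_a\ne0$ and $\sum_a c_a=0$. Moreover, there is an admissible matrix $M$ indexed by $C$ such that:*

*(a) $R_a=\lambda-\sum_{b\in C}M_{ab}x^b$ and $c_aM_{ab}+c_bM_{ba}=0$ for $a,b\in C$;*

*(b) groups in $I$ are killed only by groups in $I$, and groups in $I_0$ only by groups in $I_0$;*

*(c) $\sum_{f\in I_b}K_{ef}=M_{ab}$ for all $a,b\in C$ and $e\in I_a$.*

*Proof.* **Step 1: proof of (a).** By minimality, $\mathbf 1$ and the $x^a$ with $a\in C$ are linearly independent, and $z=c_0\mathbf 1+\sum c_ax^a$ with $c_a\ne0$ for $a\in C$. Extend these vectors to a basis of $U$. The equation $Lz=\lambda z$ becomes the identity
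$$\sum_{a\in C}c_ax^a(R_a-\lambda\mathbf 1)=c_0\lambda\,\mathbf 1\cdot\mathbf 1 .$$
The coefficient of $\mathbf 1\cdot\mathbf 1$ gives $c_0=0$, so $\sum c_a=\langle z\rangle=0$. If $u$ is a basis vector other than the $x^b$ with $b\in C$, the coefficient of $x^au$ shows that $u$ does not occur in $R_a-\lambda\mathbf 1$. This defines a real matrix $M$, and the coefficients of $x^ax^b$ give the rest of (a).

In particular, for every $h\in U_C$, the vector $Lh$ is a quadratic form in the variables of $U_C$.

**Step 2: $x^e\in U_C$ implies $e\in I$.** Suppose that $x^e=h_0\mathbf 1+\sum_{a\in T}h_ax^a$, where $T\subset C$ is nonempty and $h_a\ne0$ on $T$. By Step 1, $R_ex^e=Lx^e$ involves only the variables of $U_C$. Hence $R_e=\nu-\sum_{b\in C}\rho_bx^b$ for some scalars $\nu,\rho_b$, and
$$\sum_{a\in T}h_ax^a\Big(\lambda\mathbf 1-\sum_{b\in C}M_{ab}x^b\Big)=\Big(h_0\mathbf 1+\sum_{a\in T}h_ax^a\Big)\Big(\nu\mathbf 1-\sum_{b\in C}\rho_bx^b\Big).$$
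Take $a\in T$. The coefficient of $(x^a)^2$ gives $\rho_a=0$, and that of $\mathbf 1\cdot x^a$ then gives $\nu=\lambda$. For $b\in C\setminus T$, the coefficient of $x^ax^b$ gives $M_{ab}=\rho_b$.

Put $z_T=\sum_{a\in T}c_ax^a\neq0$. In $Lz_T$, the terms with both indices in $T$ cancel by (a). What remains is $Lz_T=R_ez_T$, so $z_T$ is a multiple of $x^e$ by Lemma 2.1. We can therefore replace $T$ by the single group $e$ in the representation of $z$. Minimality forces $T=\{a\}$, and then $x^e=x^a$ because both have mean one.

**Step 3: no positive combination of densities from outside $I$ lies in $U_C$.** Suppose that $\psi=\sum_{b\in B}t_bx^b\in U_C$, with $B$ nonempty and disjoint from $I$, and all $t_b>0$. Choose $B$ minimal.

Any coefficient vector $t'$ on $B$ whose combination lies in $U_C$ is proportional to $t$. Otherwise $t-\varepsilon t'$, for a suitable real $\varepsilon$, would be nonnegative and nonzero with smaller support. So $W=\operatorname{span}(x^b:b\in B)$ meets $U_C$ exactly in $\mathbb R\psi$.

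Choose a basis of $U$ that contains $\psi$, a basis of $U_C$ and a basis of $W$. The form $L\psi$ involves only the variables of $U_C$. It also equals $\sum t_bR_bx^b$, which vanishes when the variables of $W$ are set to zero. The only common variable is $\psi$, so $L\psi=R\psi$ for some $R\in U_C$. This gives the identity
$$\sum_{b\in B}t_b\,x^b\,(R-R_b)=0 .$$
An identity of quadratic forms can be evaluated at any linear functional on $U$. We choose $\ell(u)=\langle\psi^2u\rangle$ and obtain
$$\sum_{b\in B}t_b\,\ell(x^b)\,\big\langle\psi(L\psi-R_b\psi)\big\rangle=0 .$$
Here $t_b\,\ell(x^b)>0$, and the last factor is nonnegative by Lemma 2.1 applied to $x^b$. So each last factor vanishes, and each $x^b$ is a multiple of $\psi\in U_C$. This contradicts Step 2.

**Step 4: proof of (b), (c) and admissibility.** By (2), $R_e=R_a$ for $e\in I_a$, and $R_e=0$ for $e\in I_0$. Hence $V_e=\sum_fK_{ef}x^f\in U_C$ for all $e\in I$. Since $K\ge0$, Step 3 gives $K_{ef}=0$ for $f\notin I$. Comparing coefficients of $x^b$ in $R_e$ gives (c) and the rest of (b).

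Thus $M\ge0$. By (a), $M_{ab}>0$ exactly when $M_{ba}>0$, and in that case $c_ac_b<0$. So the graph of $M$ is bipartite. If $T$ is one of its components, then $Lz_T=\lambda z_T$, and simplicity of $\lambda$ forces $T=C$. Finally, two equal rows would give $R_a=R_b$, and hence $x^a=x^b$ by Lemma 2.1. ∎

### 4.3 Three or more densities are nongeneric

By (a), all groups in $C$ must balance at the same rate $\lambda$. For two groups this is automatic. For more groups it overdetermines the system, provided these conditions do not already follow from the symmetry of $L$. The next lemma supplies the count.

**Lemma 4.4.** (Proof in Appendix A.1.) *Let $M$ be admissible of size $q\ge3$. The cubic polynomials*
$$P_{ab}(p)=p_ap_b\big((Mp)_a-(Mp)_b\big),\qquad a<b,$$
*span a space of dimension at least $q(q-1)/2-(q-3)$.*

**Proposition 4.5.** *Fix an admissible $M$ of size $q\ge3$. Consider the $L$ for which there are $\lambda\in\mathbb R$ and $x^1,\dots,x^q\in\Delta$ such that $\mathbf 1,x^1,\dots,x^q$ is a basis of a free space and*
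$$Lx^a=\Big(\lambda-\sum_bM_{ab}x^b\Big)x^a\quad\text{for all }a. \tag{3}$$
*These $L$ form a thin set.*

*Proof.* Let $X=(x^1,\dots,x^q)$, and evaluate polynomials on $X$ node by node. Averaging (3) gives $\langle x^a\sum_bM_{ab}x^b\rangle=\lambda$ for every $a$. Symmetry of $L$ gives $\langle P_{ab}(X)\rangle=0$. So $\langle P(X)\rangle$ takes a prescribed value for every $P$ in the span $\mathcal P$ of the following polynomials:

- the coordinates $p_a$;
- the quadratics $\sum_a\eta_ap_a(Mp)_a$ with $\sum_a\eta_a=0$;
- the cubics $P_{ab}$.

A quadratic of this form is zero only if $\eta_aM_{ab}+\eta_bM_{ba}=0$ for all $a,b$. By connectivity, this determines $\eta$ up to a factor. So the quadratics span at least $q-2$ dimensions, and Lemma 4.4 gives
$$\dim\mathcal P\ge q+(q-2)+\tfrac12q(q-1)-(q-3)=\tfrac12q(q+1)+1 .$$

These constraints have independent differentials on the open set where $\mathbf 1,x^1,\dots,x^q$ is a basis of a free space. Indeed, if the differential of $\langle P(X)\rangle$ vanishes, then $(\partial_aP)(X)=0$ for every $a$. Each $\partial_aP$ has degree at most two, so it is the zero polynomial by freeness. As $P$ has no constant term, $P=0$.

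The possible $X$ therefore lie in a semialgebraic manifold of dimension at most $qN-q(q+1)/2-1$. Since $\lambda$ is a function of $X$, equation (3) determines $LX$ from $X$. Lemma 2.2 applies. ∎

### 4.4 Proof of Theorem 4.1

Let $\mathcal B$ consist of the thin set of Proposition 4.2 and the matrices with a repeated eigenvalue. Given $K$, only finitely many matrices of size at most $m$ have entries that are partial row sums of $K$. Form $\mathcal B_K$ by adding to $\mathcal B$ the thin set of Proposition 4.5 for each such matrix that is admissible and has size at least three.

Apply Proposition 4.3 with $z=v_k$. We have $|C|\ge2$ because $\sum c_a=0$. In case (i), part (c) and the choice of $\mathcal B_K$ give $|C|=2$. In case (ii), $|C|=2$ by hypothesis. Relabel so that $C=\{1,2\}$. Then $c_1=-c_2$, so $M_{12}=M_{21}=:\kappa$.

By (b), the groups in $I$ form an autonomous subsystem of (1). Within it, consider the states where the densities equal $\mathbf 1$ on $I_0$, a common vector $x$ on $I_1$, and a common vector $y$ on $I_2$. Constant terms in $V_e$ cancel in $R_e$. So by (b) and (c) these states form an invariant set, on which
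$$\dot x=-Lx+\kappa\langle xy\rangle x-\kappa xy,\qquad \dot y=-Ly+\kappa\langle xy\rangle y-\kappa xy. \tag{4}$$
This is the system of [5]. Every eigenvalue of its Jacobian is an eigenvalue of the full Jacobian.

Along (4), the linear function $\zeta=\langle v_2(x-y)\rangle$ satisfies
$$\dot\zeta=(\kappa\langle xy\rangle-\lambda_2)\zeta .$$
At our fixed point $\zeta=0$, and averaging (2) gives $\kappa\langle xy\rangle=\lambda_k$. So $\zeta$ is a left eigenvector of the Jacobian with eigenvalue $\lambda_k-\lambda_2$.

The last assertion follows from (B3), applied to the time-one map on the relative interior of $\Delta^m$. ∎

## 5 Extensions to other estimators and graphs

An estimator could apply a nonlinear function, such as a ratio or a maximum, to the densities at each node. The next result shows that Theorem 4.1(i) also covers such estimators.

**Proposition 5.1.** (Proof in Appendix A.2.) *Let $\varphi:\mathbb R^r\times(0,\infty)^m\to\mathbb R$ be semialgebraic, and let $N\ge2(m+1)^2+r$. For $L$ outside a thin set, the following holds for every scheme, every fixed point and every $\theta\in\mathbb R^r$. If the vector with entries $\varphi(\theta,x^1_i,\dots,x^m_i)$ is an eigenvector of $L$, then it lies in $U$.*

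A thin set may contain any particular unweighted graph. The obstruction nevertheless appears among such graphs.

**Proposition 5.2.** (Proof in Appendix A.3.) *For every scheme $K$ there are a finite set $E\subset(0,\infty)$ and connected simple graphs $G_B$, defined for all large integers $B$, with the following properties. The lowest $2(m+1)^2$ eigenvalues of $G_B$ are simple and independent of $B$. For every $\kappa\in(0,\infty)\setminus E$ and all $B\ge B_0(\kappa)$, each fixed point of the scheme $\kappa K$ on $G_B$ with $v_k\in U$ for some $k\ge3$ is linearly unstable.*

**Remark 5.3.** The exceptional set in Theorem 4.1 cannot be removed. Take an even cycle and $K=\kappa\begin{pmatrix}1&2\\2&1\end{pmatrix}$. After a time change, the Laplacian enters (1) with coefficient $1/\kappa$.

At $1/\kappa=0$ there is a fixed point with $(x^1_i,x^2_i)=(2,0)$ on even nodes and $(0,2)$ on odd nodes. Its Jacobian is triangular with all diagonal entries $-2$. For large $\kappa$ it persists as a locally unique, exponentially stable fixed point. This point lies in $\Delta^2$, since it attracts nearby points of that closed invariant set. Local uniqueness makes it invariant under rotation by two steps. Hence $x^1-x^2$ is a nonzero multiple of the alternating vector $v_N$.

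## 6 Convergence to higher eigenvectors with one more rule

In (1), the walker that relocates is always one that took part in the meeting. We now drop this requirement. Meetings can then measure inner products without adding local terms, which lets the walkers carry out Hotelling's deflation [9] in the triangular form familiar from Sanger's rule [13].

### 6.1 The modified process

For each $l=2,\dots,k$, take two groups $(l,+)$ and $(l,-)$ of $n$ walkers. They compete with each other as in (4), with parameter $\kappa$. We add the following rule.

> For $j<l$ and signs $\sigma,\tau$, each pair of walkers from $(j,\sigma)$ and $(l,\tau)$ at a common node rings at rate $\gamma N/(4n)$. At a ring, a uniformly chosen walker of $(l,+)$ moves to a uniformly chosen walker of $(j,-\sigma\tau)$, and a uniformly chosen walker of $(l,-)$ moves to a uniformly chosen walker of $(j,\sigma\tau)$.

Group sizes stay fixed. As in [5], the only nonlocal operations are choosing uniform members of a group and relocating to them.

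Write the density of $(l,\pm)$ as $x^{l,\pm}=s^l\pm z^l$, so that $s^l\in\Delta$, $\langle z^l\rangle=0$ and $|z^l|\le s^l$. For each $j<l$, the new rule adds to the drift of $x^{l,\pm}$ the term
$$\frac\gamma4\sum_{\sigma,\tau}\langle x^{j,\sigma}x^{l,\tau}\rangle\,(x^{j,\mp\sigma\tau}-x^{l,\pm})=\gamma\langle s^js^l\rangle(s^j-x^{l,\pm})\mp\gamma\langle z^jz^l\rangle z^j .$$
With sums running over $2\le j<l$, the fluid limit is therefore
$$\begin{aligned}
\dot z^l&=(\mu_l-L)z^l-\gamma\sum_j\langle z^jz^l\rangle z^j,\\
\dot s^l&=(\mu_l-L)s^l+\gamma\sum_j\langle s^js^l\rangle s^j-\kappa\big((s^l)^2-(z^l)^2\big),\\
\mu_l&=\kappa\big\langle (s^l)^2-(z^l)^2\big\rangle-\gamma\sum_j\langle s^js^l\rangle .
\end{aligned}\tag{5}$$

### 6.2 Convergence of the deterministic flow

**Theorem 6.1.** *Let $2\le k\le N$, and let $\lambda_2,\dots,\lambda_k$ be simple eigenvalues. Suppose that*
$$\gamma\ge2\lambda_k,\qquad\kappa\ge2\lambda_k+2(k-2)N\gamma .$$
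*Then there are $s^l_*\in\Delta$ and $a_l\ge1/\sqrt2$ such that the $2^{k-1}$ points $(s^l,z^l)_{l}=(s^l_*,\pm a_lv_l)_l$ are exponentially stable fixed points of (5). Almost every trajectory converges to one of them.*

Since $\lambda_k\le N$ when all weights are at most one, a single choice of rates serves all such graphs. Theorem 4.1(i) rules out precisely this for schemes.

The proof rescales (5) into a linear equation and a cooperative, subhomogeneous one. The latter is handled by a standard comparison method [8], which we spell out.

*Proof.* We use induction on $l$. Assume the statement for the pairs $j<l$, which evolve autonomously. There are no such pairs when $l=2$. Drop the index $l$, and write $\lambda=\lambda_l$ and $v=v_l$.

**Step 1: rescaling.** Let $\rho>0$ solve $\dot\rho=(\lambda-\mu)\rho$, and put $Z=\rho z$ and $S=\rho s$. Then $\rho=\langle S\rangle$, and (5) becomes
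$$\dot Z=(\lambda-A(t))Z,\qquad A(t)u=Lu+\gamma\sum_j\langle z^ju\rangle z^j, \tag{6}$$
$$\dot S=F(S):=(\lambda-L)S+\gamma\sum_j\langle s^jS\rangle s^j-\kappa\,\frac{S^2-Z^2}{\langle S\rangle}. \tag{7}$$
For any values of the parameters $Z$ and $s^j$, the map $F$ has two properties. First, for $\theta>0$,
$$F(\theta S)=\theta F(S)-\kappa(\theta-\theta^{-1})Z^2/\langle S\rangle. \tag{8}$$
Second, if $S\le S'$, $\langle S\rangle>0$ and $S_i=S_i'\ge|Z_i|$, then
$$F(S')_i-F(S)_i\ge\sum_{i'}w_{ii'}(S'_{i'}-S_{i'})\ge0. \tag{9}$$

Let $A_*$ be the value of $A$ when the lower pairs are at their fixed points. On $\mathbf 1^\perp$ its eigenvalues are $\lambda_j+\gamma a_j^2>\lambda_k$ for $j<l$, and $\lambda_j$ for $j\ge l$. So its smallest eigenvalue there is $\lambda$, which is simple with eigenvector $v$.

**Step 2: a fixed point.** Set $s^j=s^j_*$ and $Z=v$, and consider the box $|v|\le S\le T\mathbf 1$. Write $d_i=\sum_{i'}w_{ii'}$. On the face $S_i=|v_i|$,
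$$F(S)_i\ge(\lambda-d_i)|v_i|+\sum_{i'}w_{ii'}|v_{i'}|\ge0,$$
because $Lv=\lambda v$. On the face $S_i=T$, the bound $s^j_*\le N$ gives
$$F(S)_i\le T\big(\lambda+(l-2)N\gamma-\kappa\big)+\kappa v_i^2/T<0$$
for large $T$. By (B4), $F$ has a zero $\hat S\ge|v|$. It is strictly positive, since a zero entry would spread to its neighbors.

Put $a_l=1/\langle\hat S\rangle$ and $s_*=a_l\hat S$. Averaging $F(\hat S)=0$ shows that $\mu=\lambda$ at $(s_*,\pm a_lv)$, so these are fixed points. The equality $\mu=\lambda$ also gives
$$a_l^2=\langle s_*^2\rangle-\frac{\lambda+\gamma\sum_j\langle s^j_*s_*\rangle}{\kappa}\ge1-\frac{\lambda_k+(k-2)N\gamma}{\kappa}\ge\frac12 .$$

**Step 3: stability.** The Jacobian of (5) is block triangular in the pairs, so we may freeze the lower pairs. We can then take $\rho=1/|\langle vz\rangle|$. This makes $(Z,S)$ local coordinates, with $\langle Z\rangle=0$ and $\langle vZ\rangle=\pm1$.

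In these coordinates the Jacobian is again block triangular. The $Z$ block is $\lambda-A_*$ on $\{\mathbf 1,v\}^\perp$, which is negative definite. The $S$ block $J=DF(\hat S)$ has off-diagonal entries at least $w_{ii'}$, because $\hat S\ge|v|$. Differentiating (8) at $\theta=1$ gives
$$J\hat S=-2\kappa v^2/\langle\hat S\rangle,$$
which is nonpositive and nonzero. By (B5), all eigenvalues of $J$ have negative real part.

**Step 4: convergence of $Z$.** Fix initial states from which the lower pairs converge to one of their stable fixed points, and take $\rho(0)=1$. Then $\|A(t)-A_*\|$ decays exponentially. Since $\lambda-A_*$ is negative semidefinite on $\mathbf 1^\perp$, equation (6) gives
$$\|Z(t)\|\le\|Z(t_0)\|\exp\int_{t_0}^\infty\|A(u)-A_*\|\,du\qquad(t\ge t_0).$$
So (6) is the equation $\dot Z=(\lambda-A_*)Z$ with an exponentially small forcing term. It follows that $Z(t)\to\beta v$ exponentially fast, where $\beta$ is a linear function of $z(0)$.

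This linear function is nonzero. Indeed, the solution with $Z(t_0)=v$ has $\beta$ close to one when $t_0$ is large, and the linear flow is invertible. By Fubini's theorem, $\beta\ne0$ and $s(0)>0$ for almost every initial state. Fix such a state.

**Step 5: convergence of $S$.** Write $F_t$ for the field (7) at time $t$, and $F_\infty$ for its limit. Then $S_*=|\beta|\hat S$ is a zero of $F_\infty$, and $F_t(S_*)\to0$ exponentially fast.

Let $\theta_+(t)$ and $\theta_-(t)$ be the largest and smallest entries of $S(t)/S_*$. Since $S\ge|Z|$, we may apply (9) at an extremal index and then use (8). In the sense of Dini derivatives, this yields
$$\dot\theta_+\le\epsilon(t)\theta_+\ \text{ when }\theta_+\ge1,\qquad \dot\theta_-\ge-\epsilon(t)\theta_-\ \text{ when }\theta_-\le1,$$
where $\epsilon(t)=\max_i|F_t(S_*)_i|/S_{*,i}$ is integrable. So $S(t)$ stays in a compact subset of $(0,\infty)^N$.

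Suppose that $\theta:=\limsup\theta_+>1$. Shift time along a sequence attaining this limit superior and apply the Arzelà–Ascoli theorem. We obtain a solution $\tilde S$ of $\dot S=F_\infty(S)$ on all of $\mathbb R$, with $|\beta v|\le\tilde S\le\theta S_*$, that touches the upper bound at time $0$.

At any touching index $i$ the derivative vanishes. So (8) and (9) give
$$0\le-\kappa(\theta-\theta^{-1})\frac{\beta^2v_i^2}{\langle S_*\rangle}-\sum_{i'}w_{ii'}\big(\theta S_*-\tilde S(0)\big)_{i'} .$$
Hence $v_i=0$, and every neighbor of $i$ is also a touching index. Connectivity gives $v=0$, a contradiction. The same argument with the inequalities reversed gives $\liminf\theta_-\ge1$.

Thus $S\to S_*$, and $(s,z)=(S,Z)/\langle S\rangle$ converges to $(s_*,\operatorname{sign}(\beta)a_lv)$. This completes the induction. ∎

## 7 Concluding remarks

By (B2), both theorems describe the walkers when their number tends to infinity first and time afterwards. Under the hypotheses of Theorem 6.1, the empirical difference in pair $l$ then tends in probability to a nonzero multiple of $v_l$, for almost every initial state. Under those of Theorem 4.1(i), for almost every initial state whose fluid trajectory converges, no linear estimator tends to a nonzero multiple of any $v_k$ with $k\ge3$.

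The lower bound leaves open trajectories that do not converge, estimators whose amplitude tends to zero, and groups that walk at different speeds. We also do not know whether it holds for generic weights on a prescribed sparse graph, or when the number of groups is much larger than $\sqrt N$.

## A Appendix for Sections 4 and 5

### A.1 Proof of Lemma 4.4

Suppose that $\sum_{a<b}\alpha_{ab}P_{ab}=0$, and extend $\alpha$ to an antisymmetric matrix. We show that such $\alpha$ form a space of dimension at most $q-3$. Write $a\sim b$ when $M_{ab}>0$.

For distinct $a,b,e$, the coefficients of $p_ap_b^2$ and $p_ap_bp_e$ give $\alpha_{ab}M_{ab}=0$ and
$$\alpha_{ab}(M_{ae}-M_{be})+\alpha_{be}(M_{ba}-M_{ea})+\alpha_{ea}(M_{eb}-M_{ab})=0 .$$
Three rules follow.

1. If $a\sim b$, then $\alpha_{ab}=0$.
2. If $b\sim e$ and a third vertex $a$ is adjacent to neither, then $\alpha_{ab}=0$ exactly when $\alpha_{ae}=0$.
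3. If $a\neq b$ have the same neighbors, then $\alpha_{ab}=0$. To see this, use a common neighbor $e$ with $M_{ae}\ne M_{be}$, which exists because the rows are distinct.

Rule 2 is Gallai's forcing relation [6] for the complementary graph.

We claim that if row $r$ of $\alpha$ vanishes and $u\sim r$, then row $u$ vanishes. By rule 1, it suffices to treat $b\ne u$ with $b\not\sim u$. If $b\not\sim r$, rule 2 for the edge $ur$ gives $\alpha_{bu}=0$.

Otherwise $u$ and $b$ are both neighbors of $r$. By rule 3 we may assume that some $e$ is adjacent to exactly one of them. Their roles are now symmetric, so say $e\sim u$ and $e\not\sim b$. Then $e\ne r$, and $e\not\sim r$ because the graph has no triangle. Rule 2 for the edge $rb$ gives $\alpha_{eb}=0$. Rule 2 for the edge $eu$ then gives $\alpha_{bu}=0$, proving the claim.

By connectivity, $\alpha$ is determined by any one of its rows. Choose a vertex of degree at least two. By rule 1, its row is supported on a fixed set of at most $q-3$ positions. ∎

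### A.2 Proof of Proposition 5.1

Suppose that the eigenvector $z$, with eigenvalue $\lambda$, is not in $U$. Choose $d$ densities that form a basis of $U$ together with $\mathbf 1$, and let $Y$ consist of these columns and $z$.

Both $Y$ and $LY$ are semialgebraic functions of the following data: the $d$ chosen densities, the coordinates of their $R_a$, the coordinates of the other $m-d$ densities, $\theta$ and $\lambda$. These are $dN+m(d+1)+r+1$ parameters. Since $d\le m$ and $N\ge2(m+1)^2+r$, their number is less than $(d+1)N-(d+1)(d+2)/2$. Apply Lemma 2.2 with $d+1$ columns, for each $d$ and each choice of groups. ∎

### A.3 Proof of Proposition 5.2

Let $N=2(m+1)^2$, and let $\Phi$ be a nonzero polynomial that vanishes on $\mathcal B_K$. Choose $L$ with positive integer weights and $\Phi(L)\ne0$. Its spectrum is simple, and $E=\{\kappa>0:\Phi(L/\kappa)=0\}$ is finite. The system for $(L,\kappa K)$ is a time change of the system for $(L/\kappa,K)$. So the conclusion of Theorem 4.1(i) holds for it when $\kappa\notin E$.

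Take $B$ larger than $\lambda_N(L)$ and all the weights. Let $G_B$ have node set $\{1,\dots,N\}\times\mathbb Z_B$, and make each fiber $\{i\}\times\mathbb Z_B$ a clique. For $i<j$, join $(i,t)$ to $(j,t+h)$ for $0\le h<w_{ij}$. The Laplacian $L_B$ acts as $L$ on vectors that are constant on fibers. It is at least $B$ on their orthogonal complement. This proves the statement about eigenvalues.

States that are constant on fibers form an invariant set, which carries the system for $(L,\kappa K)$. It remains to show that this set contains all fixed points when $B$ is large.

At a fixed point, put $\Lambda_a=\langle x^aV_a\rangle$. Lemma 2.1 with $u=\mathbf 1$ gives $0\le\Lambda_a\le\kappa\sum_bK_{ab}$. All degrees are at least $B-1$, so (2) gives $(B-1-\Lambda_a)x^a\le NB$. Hence $x^a\le2N$ for large $B$.

Write (2) as $L_BX=f(X)$, where $f$ acts node by node and the $\Lambda_a$ are held fixed. On $[0,2N]^m$ the map $f$ has a Lipschitz constant $C_0$ independent of $B$. Let $\bar X$ be the average of $X$ over fibers. Since $L_B\bar X$ and $f(\bar X)$ are constant on fibers,
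$$B\|X-\bar X\|^2\le(X-\bar X)\cdot L_BX=(X-\bar X)\cdot\big(f(X)-f(\bar X)\big)\le C_0\|X-\bar X\|^2 .$$
So $X=\bar X$ once $B>C_0$. ∎

## B Standard results

**(B1) Dimension** [2, Sections 2.8 and 9.3]. Semialgebraic maps do not increase dimension. If such a map has image of dimension at most $t$ and fibers of dimension at most $f$, its domain has dimension at most $t+f$. A semialgebraic subset of $\mathbb R^d$ has dimension less than $d$ exactly when a nonzero polynomial vanishes on it. For smooth semialgebraic manifolds, this dimension is the usual one.

**(B2) Fluid limit** [11]. Consider Markov chains on a common bounded set with finitely many possible jumps $h/n$, taken at rates $nq_h(x)$, where the $q_h$ are polynomials. If the initial states converge, the chains converge in probability, uniformly on bounded time intervals, to the solution of $\dot x=\sum_hh\,q_h(x)$.

**(B3) Avoidance of unstable points** [12, Theorem 2]. Let $g$ be a $C^1$ self-map of an open subset of $\mathbb R^d$ whose derivative is everywhere invertible. The points whose orbits converge to a fixed point at which $Dg$ has spectral radius greater than one form a null set.

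**(B4) Poincaré–Miranda theorem.** A continuous vector field on a box has a zero if, for each $i$, its $i$-th component is nonnegative on the lower $i$-th face and nonpositive on the upper one.

**(B5) Perron–Frobenius theorem.** An irreducible matrix $J$ with nonnegative off-diagonal entries has a real eigenvalue of maximal real part, with a positive left eigenvector. In particular, this eigenvalue is negative if $Ju\le0$ and $Ju\ne0$ for some $u>0$.
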